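# The Price of an Approximate Oracle for Thompson Sampling in Combinatorial Allocation Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In Combinatorial Allocation Bandits (CAB), a platform assigns $N$ users to $K$ arms in each of $T$ rounds, and each arm's satisfaction is a concave function of its expected matches. The allocation step is NP-hard. Shibukawa, Tanaka, Saito, and Ito showed that an upper confidence bound algorithm has $\sqrt T$ approximate regret with any approximate oracle. Their Thompson sampling algorithm, CAB-TS, needs an exact oracle, and they left open whether this can be relaxed. We determine how far it can be. With a black-box $\alpha$-approximate oracle, $1/2<\alpha<1$, the optimally tuned worst-case $\alpha$-regret of CAB-TS is $\tilde\Theta((NT)^{3/4})$ for fixed dimension $d$ and $T\ge N\gtrsim\log T$. Under the regularization condition of the original analysis, our bounds match for every perturbation scale, and the best rate is $\tilde\Theta(\sqrt d\,(NT)^{3/4})$. The original tuning incurs regret $\Omega(T\sqrt{N/\log N})$. A suitable oracle avoids this barrier: with linear programming and rounding, CAB-TS runs in polynomial time and has $\sqrt T$ regret against $3/4$ of the optimum.

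## 1 Introduction

A matching platform must learn which users suit which companies while keeping every company supplied with matches. Shibukawa et al. (2026) model this task as CAB. Feedback follows a generalized linear model (GLM), and the platform maximizes a sum of concave arm utilities. Because this maximization is NP-hard, a practical learner passes its objective to an approximation algorithm.

The two standard exploration principles respond differently to approximation. An upper confidence bound (UCB) overestimates the value of the best allocation, so any oracle that attains an $\alpha$ fraction of the optimistic objective is good enough. In this way CAB-UCB obtains $\alpha$-regret $\tilde O(d\sqrt{NT}+dN)$.

Thompson sampling (TS) instead adds centered noise. Its usual analysis needs a favorable draw to change the chosen allocation, and an approximate oracle is free to ignore such a draw. Accordingly, the bound $\tilde O(dN\sqrt T+dN^{3/2})$ for CAB-TS assumes exact optimization. Removing this assumption is one of the two open directions stated by Shibukawa et al.

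Earlier work gives two kinds of evidence. Wang and Chen (2018) construct an oracle under which TS with Beta posteriors has linear approximate regret. Kong et al. (2021) and Perrault (2022) obtain positive results for oracles with special structure. None of these results settles the question for CAB-TS, whose variance can be inflated at will. We show that inflation gives sublinear regret with every oracle, but that no amount of it restores the $\sqrt T$ rate.

### 1.1 Our contributions

Let $\lambda_0$ be the regularization parameter of CAB-TS, and write its perturbation scale as $a=\nu\sqrt{\lambda_0}$. Up to constants, $\nu$ is the ratio of the perturbation to the confidence width. Under the original condition on $\lambda_0$, we show that the worst-case $\alpha$-regret has order

$$
\min\left\{NT,\ \ \frac{NT}{(1+\nu)\sqrt{\log(e+\nu)}}+(1+\nu)\sqrt{d\lambda_0NT}\right\}.
$$

The first term of the sum is tight up to constants and the second up to logarithms.

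First, we prove the lower bound (Theorem 1). It uses three arms, logistic feedback, and a deterministic oracle without memory. We also prove a lower bound of $\tilde\Omega((NT)^{3/4})$ for all $a$ and $\lambda_0$, including arbitrarily weak regularization. Since $N$ may be as small as $O(\log T)$, no tuning achieves $\mathrm{poly}(d,K,N)\,T^{3/4-\epsilon}$ for any $\epsilon>0$.

Second, we prove the matching upper bound for every instance and every oracle (Theorem 2). To our knowledge, it is the first sublinear frequentist $\alpha$-regret bound for TS with centered perturbations and an arbitrary approximate oracle.

Finally, we give a polynomial-time oracle that escapes the lower bound (Theorem 3). The table compares these results with the earlier guarantee.

| Oracle | Inflation $\nu$ | Benchmark factor | Regret of CAB-TS |
|---|---|---|---|
| Exact (Shibukawa et al.) | $\Theta(\sqrt N)$ | $1$ | $\tilde O(dN\sqrt T+dN^{3/2})$ |
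| Black box | $\Theta(\sqrt N)$ | $\alpha$ | $\Omega(T\sqrt{N/\log N})$ |
| Black box | best | $\alpha$ | $\tilde\Theta(\sqrt d\,(NT)^{3/4})$ |
| Polynomial time | $\Theta(\sqrt N)$ | $3/4$ | $\tilde O(dN\sqrt T+dN^{3/2})$ |
| Polynomial time | constant | $1-1/e$ | $\tilde O(d\sqrt{NT}+dN)$ |

Related work is discussed in Appendix A.

### 1.2 Technical challenges

Approximate regret can be negative in a round. A lower bound must therefore hold the learner very close to $\alpha$ times the optimum, while the oracle's threshold fluctuates by far more than the regret we seek.

We use two constructions. When the perturbation is small, the oracle never plays an underestimated arm. It follows the fluctuating threshold with $O(\log T)$ users who act as binary digits. When the perturbation is large, the oracle meets its guarantee with the noise itself, by assigning a poor arm to the users whose noise on that arm is high.

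For the upper bound, we cannot show that the oracle ever chooses an informative allocation. We show instead that the perturbed optimum is nearly optimistic in expectation. Start from the optimal allocation and reassign the few users with the most negative noise. Concavity limits the loss of satisfaction, while the noise that remains has positive mean and pays for the estimation error.

## 2 Preliminaries

**Notations.** Let $n=NT$ with $T\ge2$, and let $\Pi=\{\pi\colon[N]\to[K]\}$. We index users by $i$ and arms by $b$. The standard basis vectors are $e_j$, and $\varphi$ and $\Phi$ are the standard normal density and distribution function. We write $\mathbb E_t$ for expectation given the history before round $t$. The notation $\tilde O$ hides logarithms of $d,K,N,T$ and the constants of the model.

### 2.1 Combinatorial allocation bandits

In round $t$, the learner sees features $\phi_t(i,b)\in\mathbb R^d$ of norm at most one, fixed in advance by an adversary. It chooses $\pi_t\in\Pi$ and observes conditionally independent responses $y_t(i)$. With $x_t(i)=\phi_t(i,\pi_t(i))$, each response follows a GLM with mean $\mu(x_t(i)^\top\theta^*)$ and $\sigma$-sub-Gaussian noise. The parameter is unknown and satisfies $\|\theta^*\|_2\le D$.

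As in Shibukawa et al., $\mu=\dot m$ is differentiable and $L_\mu$-Lipschitz. Moreover, $\mu(x^\top\theta)\ge0$ and $\dot\mu(x^\top\theta)\ge\kappa>0$ whenever $\|x\|_2\le1$ and $\|\theta-\theta^*\|_2\le\max\{D+1,2D\}$.

The satisfaction function $r$ is known, bounded, concave, nondecreasing, and $L_r$-Lipschitz. We take $r(0)=0$. Define

$$
f_t(\pi;\theta)=\sum_{b\in[K]}r\Big(\sum_{i\in\pi^{-1}(b)}\mu(\phi_t(i,b)^\top\theta)\Big).
$$

Write $f_t(\pi)=f_t(\pi;\theta^*)$, $f_t^*=\max_\pi f_t(\pi)$, and $\mathrm{OPT}=\sum_tf_t^*=O(n)$. The $\alpha$-regret is

$$
\mathcal R_T^\alpha=\sum_{t=1}^T\big(\alpha f_t^*-f_t(\pi_t)\big).
$$

### 2.2 The algorithm CAB-TS

CAB-TS has parameters $\lambda_0>0$ and $a=\nu\sqrt{\lambda_0}\ge0$. Below, sums run over the $N(t-1)$ past observations $(x,y)$. Round $t$ proceeds as follows.

1. Compute the minimizer $\bar\theta_t$ of $\mathcal L_t(\theta)=\sum\big(m(x^\top\theta)-yx^\top\theta\big)+\frac{\kappa\lambda_0}2\|\theta\|_2^2$.
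2. Set $H_t=\sum\dot\mu(x^\top\bar\theta_t)\big(xx^\top+\frac{\lambda_0}{N(t-1)}I\big)$, with $H_1=L_\mu\lambda_0I$.
3. Draw $\tilde\epsilon_t(i)\sim\mathcal N(0,a^2H_t^{-1})$ independently for each user. Set $h_t(i,b)=\phi_t(i,b)^\top\tilde\epsilon_t(i)$ and $h_t(\pi)=\sum_ih_t(i,\pi(i))$.
4. Let $\bar f_t=f_t(\cdot;\bar\theta_t)$, and play the output of an oracle for $F_t=\bar f_t+h_t$.

If an estimated mean is negative, any allocation may be played. Let

$$
\lambda_*=\max\big\{1,\ \sigma^2\kappa^{-2}\big(d\log(1+n/d)+2\log T\big)\big\}.
$$

The condition $\lambda_0\ge\lambda_*$ is the regularization condition of the original analysis at failure probability $1/T$. That analysis chooses $\nu=\Theta(\sqrt N)$.

## 3 Thompson sampling with an approximate oracle

The objective $F_t$ has a nonnegative part and a signed linear part. We allow a separate approximation factor for each.

**Definition 1.** Let $0<\alpha\le\gamma\le1$ and
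$$
\Gamma_t=\max_{\pi\in\Pi}\{\alpha\bar f_t(\pi)+\gamma h_t(\pi)\}.
$$
An allocation $\pi$ is *admissible* if $F_t(\pi)\ge\min\{\Gamma_t,\max F_t\}$. An *$(\alpha,\gamma)$-oracle* returns an admissible allocation. A randomized oracle need only satisfy the inequality on average over its own randomness.

Since $\Gamma_t\le\gamma\max F_t$, the threshold equals $\Gamma_t$ whenever $\Gamma_t\ge0$. The case $\gamma=\alpha$ is the usual $\alpha$-approximate oracle, which Shibukawa et al. ask about. The case $\gamma=1$ loses nothing on the linear part, as in the guarantees of Sviridenko et al. (2017). Our bounds hold for all $\gamma\in[\alpha,1]$.

A *first-fit oracle* scans $\Pi$ in a fixed order and returns the first admissible allocation. The order is chosen together with the instance. CAB-UCB keeps its guarantee under every such way of choosing an $\alpha$-approximate solution.

## 4 Theoretical results

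Throughout, let
$$
\rho(\nu)=\frac1{(1+\nu)\sqrt{\log(e+\nu)}}.
$$

### 4.1 Regret lower bound

Fix $\alpha\in(1/2,1)$, $\gamma\in[\alpha,1]$, and $d\ge2$. Consider instances with logistic feedback, $K=3$, and $r(x)=\min\{x,N\}$. Here $L_\mu=1/4$, $\sigma=1/2$, and $\kappa=\dot\mu(3D)$. Let $\mathfrak R(a,\lambda_0)$ be the supremum of $\mathbb E[\mathcal R_T^\alpha]$ over these instances and over first-fit $(\alpha,\gamma)$-oracles.

**Theorem 1.** There are positive constants $D,c,C$, depending only on $\alpha$, such that the following hold whenever $T\ge N\ge C\log T$.

(i) For every $\lambda_0\ge\lambda_*$ and $\nu\ge0$,
$$
\mathfrak R(a,\lambda_0)\ge c\min\big\{n,\ \rho(\nu)n+(1+\nu)\sqrt{d\lambda_0n}\big\}.
$$

(ii) For every $\lambda_0>0$ and $a\ge0$,
$$
\mathfrak R(a,\lambda_0)\ge c\,n^{3/4}/\log n.
$$

For the original tuning, part (i) gives regret $\Omega(T\sqrt{N/\log N})$ at every horizon $N\le T\le e^{N/C}$. The proof is in Appendix B.2. Remark 1 there extends it to $r(x)=\min\{x,\beta\}$ for any $\beta\ge1$.

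### 4.2 Regret upper bound

**Theorem 2.** Let $\lambda_0\ge\lambda_*$ and $\nu\ge0$. For every CAB instance and every $(\alpha,\gamma)$-oracle,
$$
\mathbb E[\mathcal R_T^\alpha]\le C\rho(\nu)\,\mathrm{OPT}+\tilde O\big((1+\nu)(\sqrt{d\lambda_0n}+dN)\big),
$$
where $C$ depends only on $L_r$, $L_\mu$, and $D$.

The proof is in Appendix B.3. It does not use independence across users, so the theorem also holds when all users share one perturbation.

**Corollary 1.** Under the conditions of Theorem 1, if $n\ge d^2$, then
$$
\inf_{a\ge0,\ \lambda_0\ge\lambda_*}\mathfrak R(a,\lambda_0)=\tilde\Theta\big(\sqrt d\,(NT)^{3/4}\big).
$$

*Proof.* For the upper bound, apply Theorem 2 with $\lambda_0=\lambda_*=\tilde O(d)$ and $\nu=n^{1/4}/\sqrt d$, and use $N\le\sqrt n$. For the lower bound, note that $\lambda_*\ge d$. In Theorem 1(i), use the second term of the sum if $1+\nu\ge n^{1/4}/\sqrt d$, and the first term otherwise. ∎

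### 4.3 A polynomial-time oracle

An oracle can avoid Theorem 1 by solving a relaxation exactly and then rounding without bias.

**Theorem 3.** There is a randomized allocation routine, running in time polynomial in $N,K,T$, with which CAB-TS with $\lambda_0=\lambda_*$ satisfies the following.

(i) For every fixed $\alpha<3/4$, a sufficiently large constant $\nu$ gives $\mathbb E[\mathcal R_T^\alpha]\le\tilde O(d\sqrt{NT}+dN)$.

(ii) A choice $\nu=\Theta(\sqrt N)$ gives $\mathbb E[\mathcal R_T^{3/4}]\le\tilde O(dN\sqrt T+dN^{3/2})$.

At $\alpha=1-1/e$, part (i) matches, in expectation, the guarantee that Shibukawa et al. prove for CAB-UCB. The construction and proof are in Appendix C.

## 5 Conclusions

Replacing the exact oracle of CAB-TS by a black-box approximation raises the best regret exponent from $1/2$ to exactly $3/4$. The oracles in our lower bound are designed to be unhelpful. They show that an approximation ratio alone cannot support a $\sqrt T$ bound, whereas Theorem 3 shows that additional structure can.

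Our lower bound does not cover $\alpha\le1/2$, time-varying inflation, or non-Gaussian perturbations. For $\lambda_0<\lambda_*$, it does not determine the dependence on $d$.

## A Related work

**Thompson sampling with approximate oracles.** The closest lower bound is Theorem 2 of Wang and Chen (2018), which introduced the idea of an oracle that uses its slack to suppress exploration. It concerns one fixed sampling rule. Theorem 2 above shows that its conclusion of linear regret fails for suitably inflated CAB-TS, and Theorem 1 identifies the rate that replaces it.

Kong et al. (2021) analyze the greedy oracle. Perrault (2022) treats oracles that reduce to exactly solvable subproblems. Both give gap-dependent bounds for non-contextual problems. Theorem 3(ii) follows Perrault's principle in the contextual, worst-case setting.

**Variance inflation.** Independent perturbations for different base arms were studied by Takemura and Ito (2019). Hamidi and Bayati (2020) show that linear TS can need inflation even with exact optimization. Optimism in expectation is familiar from randomized value functions (Osband et al., 2019). The proof of Theorem 3(ii) adapts the comparison argument of Abeille and Lazaric (2017). One-sided perturbations, such as those of Kitamura et al. (2026), fall outside our lower bound.

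**Allocation with concave utilities.** Our rounding is that of Shmoys and Tardos (1993). Kalaitzis et al. (2014, Section 3) show that it achieves $3/4$ for budget-additive utilities. Kell and Sun (2021) obtain this ratio for a class of piecewise-linear utilities. Lemma 6 applies the budget-additive guarantee to all budgets at once, and we claim no new rounding technique.

## B Details of Sections 4.1 and 4.2

### B.1 Technical lemmas

Let $V_t=\lambda_0I+\sum xx^\top$, where the sum runs over past observations. Define the width and the standard deviation of the perturbation by
$$
w_t(i,b)=\sqrt{\lambda_0}\,\|\phi_t(i,b)\|_{V_t^{-1}}\le1,\qquad s_t(i,b)=a\|\phi_t(i,b)\|_{H_t^{-1}}.
$$
Let $W_t(\pi)$ and $S_t(\pi)$ be their respective sums over the pairs $(i,\pi(i))$. The next lemma is implicit in Shibukawa et al.

**Lemma 1.** Let $\lambda_0\ge\lambda_*$ and $\mathcal E_t=\{\|\bar\theta_t-\theta^*\|_{V_t}\le(D+1)\sqrt{\lambda_0}\}$. Then $\mathbb P(\bigcap_t\mathcal E_t)\ge1-1/T$. On $\mathcal E_t$, we have $\kappa V_t\preceq H_t\preceq L_\mu V_t$, and every pair $(i,b)$ satisfies
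$$
|\mu(\phi_t^\top\bar\theta_t)-\mu(\phi_t^\top\theta^*)|\le L_\mu(D+1)w_t,\qquad \frac{\nu w_t}{\sqrt{L_\mu}}\le s_t\le\frac{\nu w_t}{\sqrt\kappa}.\tag{1}
$$

*Proof.* Let $U_t=\sum(y-\mu(x^\top\theta^*))x$. By Theorem 1 of Abbasi-Yadkori et al. (2011), with probability at least $1-1/T$,
$$
\|U_t\|_{V_t^{-1}}^2\le\sigma^2\big(\log\det(V_t/\lambda_0)+2\log T\big)\quad\text{for all }t.\tag{2}
$$
For $t\le T$, the right side is at most $\kappa^2\lambda_0$. Put $R=(D+1)\sqrt{\lambda_0}$. Then $\nabla\mathcal L_t(\theta^*)=\kappa\lambda_0\theta^*-U_t$ has $V_t^{-1}$-norm at most $\kappa R$.

The ellipsoid $\|\theta-\theta^*\|_{V_t}\le R$ lies within distance $D+1$ of $\theta^*$, so $\nabla^2\mathcal L_t\succeq\kappa V_t$ on it. On its boundary, therefore,
$$
\langle\nabla\mathcal L_t(\theta),\theta-\theta^*\rangle\ge\kappa R^2-\kappa R^2=0.
$$
Strict convexity places $\bar\theta_t$ in the ellipsoid. The remaining claims follow from $\kappa\le\dot\mu\le L_\mu$ and the Cauchy–Schwarz inequality. ∎

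**Lemma 2** (Takemura et al., 2021, Lemma 2, in the form used by Shibukawa et al.). For any sequence of allocations,
$$
\sum_{t=1}^TW_t(\pi_t)\le\sqrt{2d\lambda_0n\log\Big(1+\frac n{d\lambda_0}\Big)}+2dN\log\Big(1+\frac n{d\lambda_0}\Big).
$$

### B.2 Details of Section 4.1

In this subsection, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change between occurrences. The constant in the hypothesis $N\ge C\log T$ is chosen last. Thus $N$ and $T$ are as large as needed, and each probability of order $e^{-cN}$ below is at most $T^{-3}$.

All loads are at most $N$, so $f_t$, $\bar f_t$, and $\Gamma_t$ are sums over users. The regret of any round is at least $-N$.

Set
$$
p=\frac{3-2\alpha}4\in\Big(1-\alpha,\frac12\Big),\qquad N_2=\lceil pN\rceil,\qquad q=\frac12-\frac{(1-\alpha)N}{2N_2},\qquad g=\frac{1-\alpha}4.
$$
Then $q_0\le q\le\alpha/2$, where $q_0=\frac12(1-\frac{1-\alpha}p)>0$. Fix $z_0>0$ with $\Phi(-z_0)>p$, and fix $D\ge2$ with $\mu(-D/4)\le q_0/4$.

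Every instance below has $\theta_1^*=D/2$. The feature
$$
\psi(y)=\frac2D\,\mu^{-1}(y)\,e_1
$$
therefore has true mean $y$. For $q_0/4\le y\le1/2-g$, it satisfies $c\le\|\psi(y)\|_2\le1/2$.

#### B.2.1 Two types of rounds

**Type A.** Let $\theta^*=(D/2)e_1$. Arms 1 and 3 have feature zero. Arm 2 has the same feature for all users, with true mean $q-\Delta$, where $0\le\Delta\le q_0/2$. The oracle lists allocations in decreasing order of the number of users on arm 2.

**Lemma 3.** Suppose that, in a round of type A, arm 2 has estimated mean $\bar y$ and perturbation standard deviation $s$, with $\bar y+z_0s\ge q$. Then
$$
\mathbb E_t[\alpha f_t^*-f_t(\pi_t)]\ge pN\Delta-1/T.
$$

*Proof.* Write $h_t(i,2)=sZ_i$ with independent standard normal $Z_i$. Then $\Gamma_t=\sum_i\Gamma^{(i)}$, where
$$
\Gamma^{(i)}=\max\{\alpha/2,\ \alpha\bar y+\gamma sZ_i\}.
$$
By Hoeffding's inequality, with probability at least $1-T^{-3}$, at least $N_2$ users have $Z_i\ge z_0$. Assume this event.

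Sort users by decreasing $Z_i$. Those with $\Gamma^{(i)}>\alpha/2$ form a prefix, of length $k$ say. Assign the first $\max\{k,N_2\}$ users to arm 2 and the rest to arm 1. Compare each user's contribution to $F_t$ with $\Gamma^{(i)}$:

- Each of the first $k$ users contributes $\bar y+sZ_i\ge\Gamma^{(i)}/\gamma\ge\Gamma^{(i)}$.
- Any other user on arm 2 contributes at least $q=\Gamma^{(i)}-(\alpha/2-q)$.
- A user on arm 1 contributes $\Gamma^{(i)}+(1-\alpha)/2$.

If $k\ge N_2$, there is no deficit. Otherwise the total deficit is at most $N_2(\alpha/2-q)$, which equals the surplus $(N-N_2)(1-\alpha)/2$ on arm 1. In both cases the allocation is admissible.

The oracle therefore puts at least $N_2$ users on arm 2, and
$$
f_t(\pi_t)\le\frac{N-N_2}2+N_2(q-\Delta)=\alpha f_t^*-N_2\Delta.
$$
The exceptional event changes the expectation by at most $NT^{-3}\le1/T$. ∎

**Type B.** Let $\theta^*=(D/2)e_1+e_2$ and $J=\lceil\log_2T\rceil\le N/4$. Note that $1/2-g=\alpha/2+g$. The features are as follows.

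- Arm 1 has feature $\psi(1/2-g)$.
- Arm 2 has feature $\psi(1/2-g-2g\,2^{-i})$ for users $i\le J$, and $\psi(1/2-3g)$ for the others.
- Arm 3 has a feature common to all users, specified later.

The oracle lists the allocations that avoid arm 3 first, in increasing order of their true value.

**Lemma 4.** Consider a round of type B, and let $\bar s,\zeta\in(0,g/8]$. Suppose that arm 3 has estimated mean $\bar y$ with $|\bar y-1/2|\le g/8$, and perturbation standard deviation at most $\bar s$. Suppose also that
$$
|\bar\theta_{t,1}-\theta_1^*|+2a\|e_1\|_{H_t^{-1}}\le\zeta.\tag{3}
$$
Then arm 3 is used with conditional probability at most $T^{-3}$, and
$$
\mathbb E_tf_t(\pi_t)\le N\Big(\alpha\bar y+\bar s\,e^{-g^2/(18\bar s^2)}+2\zeta\Big)+\frac2T.
$$

*Proof.* The true values of allocations that avoid arm 3 include $N(\alpha/2+g)-2gx$ for every multiple $x$ of $2^{-J}$ in $[0,N-J]$. Hence, for each target
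$$
v\in\big[N(\alpha/2-g/2),\ N(\alpha/2+g)\big],\tag{4}
$$
one of these allocations has true value in $[v,v+1/T]$.

Define
$$
G=\sum_i\max\{\alpha\bar y+\gamma h_t(i,3),\ \alpha(1/2-g)\}.
$$
We have $\alpha\bar y-\alpha(1/2-g)\ge g/3$. Also, $\mathbb E(sZ-x)_+\le s\varphi(x/s)$ for a standard normal $Z$ and $x\ge0$. Therefore,
$$
N\alpha\bar y\le\mathbb E_tG\le N\Big(\alpha\bar y+\bar s\,e^{-g^2/(18\bar s^2)}\Big).
$$
By Gaussian concentration for $\sqrt N$-Lipschitz functions, with probability at least $1-T^{-3}$,
$$
|G-\mathbb E_tG|\le Ng/4\qquad\text{and}\qquad\sum_i|e_1^\top\tilde\epsilon_t(i)|\le2Na\|e_1\|_{H_t^{-1}}.
$$

Assume this event. On arms 1 and 2, the absolute estimation error and absolute perturbation of user $i$ sum to at most $|\bar\theta_{t,1}-\theta_1^*|+|e_1^\top\tilde\epsilon_t(i)|$. By (3), these bounds total at most $N\zeta$. It follows that $\Gamma_t\le G+N\zeta$, and that $F_t(\pi)\ge f_t(\pi)-N\zeta$ whenever $\pi$ avoids arm 3.

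Thus every such allocation with true value at least $v=G+2N\zeta$ is admissible. Since $v/N\in[\alpha/2-3g/8,\ \alpha/2+3g/4]$, this target satisfies (4). The oracle consequently avoids arm 3 and returns true value at most $v+1/T$.

On the exceptional event, $f_t(\pi_t)\le N\le v+N$. Taking expectations proves the claim. ∎

#### B.2.2 Proof of Theorem 1(i)

**Step 1: large perturbations.** Let $\bar w=\sqrt{d\lambda_0/n}$. We show that, for a sufficiently large constant $\nu_1\ge1$,
$$
\mathfrak R\ge c\,n\min\{1,\nu\bar w\}\qquad\text{whenever }\nu\ge\nu_1.\tag{5}
$$

Use type A in every round. Arm 2 has feature $\psi(q-\Delta)+e_{j(t)}/2$, where $j(t)$ cycles through $2,\dots,d$. For $j=j(t)$, we have $e_j^\top V_te_j\le\lambda_0+n/(2d)$. By Cauchy–Schwarz, the width of arm 2 satisfies
$$
w\ge\frac{\sqrt{\lambda_0}}{2\sqrt{e_j^\top V_te_j}}\ge\frac13\min\{1,\bar w\}.
$$
If $\nu_1\ge(D+1)/(4z_0)$, then (1) gives, on $\mathcal E_t$,
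$$
\bar y+z_0s\ge q-\Delta-\frac{(D+1)w}4+2z_0\nu w\ge q-\Delta+z_0\nu w.
$$
Lemma 3 therefore applies with $\Delta=\min\{q_0/2,\ z_0\nu\min\{1,\bar w\}/3\}$.

Summing over rounds and using Lemma 1 gives $\mathfrak R\ge cn\min\{1,\nu\bar w\}-CN$. Since $n\nu\bar w\ge\nu_1N$, the last term is absorbed when $\nu_1$ and $T$ are large.

**Step 2: an arm that is never played.** We show that, for every $\nu\ge0$,
$$
\mathfrak R\ge c\rho(\nu)n-C(1+\nu)\sqrt{\lambda_0n}.\tag{6}
$$

Let $T_0=\lceil C_0(1+\nu)^2\lambda_0/N\rceil$ for a large constant $C_0$. We may assume $C_0(1+\nu)^2\lambda_0\le n/4$, since otherwise (6) follows from $\mathfrak R\ge-n$. Then $T_0\le T/2$.

In the first $T_0$ rounds, every feature equals $e_1$. The later rounds have type B, and arm 3 has feature $\eta e_2$. Here $\eta=c_0\rho(\nu)$ for a small constant $c_0$.

For $t>T_0$, let $A_t$ be the event that $\mathcal E_t$ holds and no earlier round of type B used arm 3. On $A_t$, all past features are multiples of $e_1$. Hence $\bar\theta_{t,2}=0$ and $\bar y=1/2$. Moreover, $V_t$ is diagonal, with first entry at least $cN(t-1)$. By Lemma 1, we may apply Lemma 4 with
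$$
\bar s=\frac{\eta(1+\nu)}{\sqrt\kappa}=\frac{c_0}{\sqrt{\kappa\log(e+\nu)}},\qquad\zeta_t=C(1+\nu)\sqrt{\frac{\lambda_0}{N(t-1)}}.
$$
Both are at most $g/8$ by the choice of $c_0$ and $C_0$. For small enough $c_0$, we also have
$$
\bar s\,e^{-g^2/(18\bar s^2)}\le\frac\eta{\sqrt\kappa}(e+\nu)^{1-g^2\kappa/(18c_0^2)}\le\frac\eta{20}.
$$
Since $f_t^*=N\mu(\eta)\ge N(1/2+\eta/5)$ and $\alpha>1/2$, on $A_t$ we obtain
$$
\mathbb E_t[\alpha f_t^*-f_t(\pi_t)]\ge\frac{N\eta}{20}-2N\zeta_t-\frac2T.
$$

A union bound over the first round that uses arm 3 gives $\mathbb P(A_t^c)\le1/T+T^{-2}$. Summing over rounds yields
$$
\mathfrak R\ge c\eta n-2N\sum_{t>T_0}\zeta_t-NT_0-CN.
$$
Each subtracted term is at most $C(1+\nu)\sqrt{\lambda_0n}$, which proves (6).

**Step 3: very strong regularization.** Fix a constant $c_1>0$. We show that $\lambda_0\ge c_1n$ implies $\mathfrak R\ge cn$, where $c$ may depend on $c_1$.

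Use type A in every round, with feature $\psi(q-\Delta)$ on arm 2. The first-order condition for $\bar\theta_t$ and the mean value theorem give
$$
\theta_1^*-\bar\theta_{t,1}=\frac{\kappa\lambda_0\theta_1^*-U_{t,1}}{\kappa\lambda_0+Q}\qquad\text{for some }Q\in[0,n/4].
$$
By Azuma's inequality, $U_{t,1}\le\kappa\lambda_0\theta_1^*/2$ except with probability $e^{-cn}$. On this event, $\theta_1^*-\bar\theta_{t,1}\ge c$.

The feature of arm 2 is a negative multiple of $e_1$ with norm at least $c$. Thus $\bar y\ge q-\Delta+c'$ for a constant $c'>0$ independent of $\Delta$. Lemma 3 with $\Delta=\min\{c',q_0/2\}$ proves the claim.

**Step 4: combination.** Suppose first that $\nu<\nu_1$. For small enough $c_1$, (6) gives $\mathfrak R\ge cn$ when $\lambda_0<c_1n$, and Step 3 gives the same bound otherwise.

Now suppose that $\nu\ge\nu_1$. If $\nu\bar w\ge1$, then (5) gives $\mathfrak R\ge cn$. Otherwise (5) gives $(1+\nu)\sqrt{d\lambda_0n}\le C\mathfrak R$. Substituting this into (6) gives $\rho(\nu)n\le C\mathfrak R$. Adding the two bounds completes the proof. ∎

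#### B.2.3 Proof of Theorem 1(ii)

If all features lie in the span of $e_1,e_2$, the algorithm behaves as it does in dimension two. We may therefore take $d=2$. Let $\ell=\log n$.

For $\lambda_0\ge\lambda_*$, the claim follows from part (i) by comparing $1+\nu$ with $n^{1/4}$. Assume from now on that $\lambda_0<\lambda_*\le C\ell$.

Every feature below is a multiple of $e_1$ or $e_2$. Hence $\mathcal L_t$ separates across coordinates and $H_t$ is diagonal. Let $v_t$ be the sum of the squared first coordinates of the past features. Our instances ensure $v_2\ge N/2$ and $cN(t-1)\le v_t\le n$.

Apply (2) in dimension one with regularizer one. With probability at least $1-1/T$, we get $|\partial_1\mathcal L_t(\theta^*)|\le C\sqrt{v_t\ell}$ for all $2\le t\le T$. The second derivative in this coordinate is at least $\kappa v_t$ within distance one of $\theta_1^*$. Since $N/\ell$ is large, on this event
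$$
|\bar\theta_{t,1}-\theta_1^*|\le C\sqrt{\ell/v_t}\le1,\qquad\kappa v_t\le(H_t)_{11}\le v_t.\tag{7}
$$
Put $a_0=n^{1/4}/\ell$. There are three cases.

**Case 1: $a\ge a_0$.** In round one, all features equal $e_1$. Later rounds have type A, with feature $\psi(q-\Delta)$ on arm 2. By (7),
$$
\bar y+z_0s\ge q-\Delta+\frac{ca-C\sqrt\ell}{\sqrt{v_t}}\ge q-\Delta+\frac{c'a_0}{\sqrt n}.
$$
Lemma 3 with $\Delta=c'a_0/\sqrt n$ gives $\mathfrak R\ge ca_0\sqrt n-CN\ge cn^{3/4}/\ell$.

**Case 2: $a<a_0$ and $\lambda_0\ge1/20$.** Use the instance of Step 2 with $T_0=\lceil C_0a_0^2/N\rceil\le T/2$ and $\eta=n^{-1/4}$. Define $A_t$ as there, with (7) in place of $\mathcal E_t$.

On $A_t$, we have $\bar y=1/2$ and $(H_t)_{22}\ge\kappa/20$. Lemma 4 applies with
$$
\bar s=C/\ell,\qquad\zeta_t=Ca_0/\sqrt{N(t-1)}.\tag{8}
$$
Its exponential term is at most $e^{-c\ell^2}\le\eta/20$. The initial rounds, the terms $\zeta_t$, and the exceptional events together cost at most $Ca_0\sqrt n$. Hence $\mathfrak R\ge cn^{3/4}-Cn^{3/4}/\ell$.

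**Case 3: $a<a_0$ and $\lambda_0<1/20$.** Here we use the finite-sample bias of the logistic estimator. Modify the instance of Case 2 in two ways:

- In round one, $k=\lceil100\ell\rceil\le N/2$ users have feature $e_2$ on every arm.
- In rounds of type B, arm 3 has feature $-\eta e_2$, where $\eta=\sqrt\ell\,n^{-1/4}$.

Let $\hat p$ be the average response of those $k$ users. Until a round of type B uses arm 3, the estimate $\bar\theta_{t,2}$ equals the solution $\chi$ of
$$
\mu(\chi)+\kappa\lambda_0\chi/k=\hat p.
$$
Let $X=\hat p-\mu(1)$ and $B=\{|X|\le0.1\}$. Hoeffding's inequality gives $\mathbb P(B^c)\le1/n$. On $B$,
$$
0<\chi\le\mu^{-1}(\hat p)\le2,\qquad\chi\ge\mu^{-1}(\hat p)-2\lambda_0/k.
$$
The second derivative of $\mu^{-1}$ is at least $4$ on $[0.63,0.84]$. Thus $\mu^{-1}(\hat p)\ge1+X/\dot\mu(1)+2X^2$ on $B$. Since $\mathbb EX=0$ and $2\mathbb EX^2=2\dot\mu(1)/k\ge0.39/k$,
$$
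\mathbb E[(\chi-1)\mathbf 1_B]\ge\frac{0.39-0.1}k-\frac Cn\ge\frac1{4k}.\tag{9}
$$

On $A_t\cap B$, we have $(H_t)_{22}\ge\kappa k$ and $\bar y=\mu(-\eta\chi)$, so Lemma 4 again applies with (8). We also have $f_t^*\ge N\mu(-\eta)$ and $\mu(x)=1/2+x/4+O(|x|^3)$. The conditional regret is therefore at least
$$
\frac{\alpha N\eta(\chi-1)}4-CN\eta^3-Ne^{-c\ell^2}-2N\zeta_t-\frac2T.
$$

As in Step 2, $\mathbb P(B\setminus A_t)\le2/T$. Replacing $\mathbf 1_{A_t\cap B}$ by $\mathbf 1_B$ in the first term thus costs $O(N/T)$ per round. Summing and using (9) gives
$$
\mathfrak R\ge\frac{cn\eta}k-\frac{Cn^{3/4}}\ell\ge\frac{cn^{3/4}}{\sqrt\ell}.
$$
This completes the proof. ∎

**Remark 1.** Theorem 1 also holds for $r(x)=\min\{x,\beta\}$ with $\beta\ge1$ and $K=3\lceil N/\lfloor\beta\rfloor\rceil$. Split the users into groups of at most $\lfloor\beta\rfloor$, and make one copy of the three arms for each group. Every user has the same feature on all copies of an arm.

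Truncation can only lower the value of an allocation, and it has no effect when each group uses its own copy. Thus $f_t^*$, $\Gamma_t$, and $\max F_t$ are unchanged. The oracle lists these group-respecting allocations first, in the original order.

### B.3 Details of Section 4.2

Let $L=L_rL_\mu(D+1)$ and $\nu_0=L\sqrt{L_\mu}$. For $\nu>0$, (1) gives, on $\mathcal E_t$,
$$
|\bar f_t(\pi)-f_t(\pi)|\le LW_t(\pi)\le\frac{\nu_0}\nu S_t(\pi).\tag{10}
$$

**Lemma 5.** Let $\nu\ge5\nu_0$, and let $z>1$ solve $\varphi(z)=\nu_0/\nu$. On $\mathcal E_t$,
$$
\mathbb E_t\Gamma_t\ge\alpha\Phi(z)f_t^*-\min_{\pi\in\Pi}S_t(\pi).
$$

*Proof.* We omit the index $t$. Let $\pi^*$ maximize $f$, and let $\pi^\circ$ minimize $S$. Write $h(i,\pi^*(i))=s(i,\pi^*(i))Z_i$ with $Z_i$ standard normal, drawn independently if this standard deviation is zero. Define
$$
\pi'(i)=\begin{cases}\pi^*(i)&\text{if }Z_i\ge-z,\\ \pi^\circ(i)&\text{otherwise.}\end{cases}
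$$

Let $x_b$ be the estimated load of arm $b$ under $\pi^*$, and let $X_b\in[0,x_b]$ be the part due to users with $Z_i\ge-z$. Then $\mathbb EX_b=\Phi(z)x_b$. For $x_b>0$, concavity gives $r(X_b)\ge(X_b/x_b)r(x_b)$. Estimated means are nonnegative and $r$ is nondecreasing, so
$$
\mathbb E\bar f(\pi')\ge\Phi(z)\bar f(\pi^*)\ge\Phi(z)f^*-\varphi(z)S(\pi^*),
$$
where the last step uses (10).

Next, $\mathbb E[Z_i\mathbf 1\{Z_i\ge-z\}]=\varphi(z)$. Since $h(i,\pi^\circ(i))$ and $Z_i$ are centered and jointly Gaussian,
$$
\mathbb E\big[h(i,\pi^\circ(i))\mathbf 1\{Z_i<-z\}\big]=-\varphi(z)\operatorname{Cov}\big(h(i,\pi^\circ(i)),Z_i\big)\ge-\varphi(z)s(i,\pi^\circ(i)).
$$
Therefore,
$$
\mathbb Eh(\pi')\ge\varphi(z)\big(S(\pi^*)-S(\pi^\circ)\big)\ge0.
$$
Now use $\Gamma\ge\alpha\bar f(\pi')+\gamma h(\pi')$ and $\gamma\ge\alpha$. The terms containing $S(\pi^*)$ cancel, and $\alpha\varphi(z)\le1$. ∎

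*Proof of Theorem 2.* If $\nu<5\nu_0$, then $\rho(\nu)$ is bounded below by a constant, and the claim follows from $\mathcal R_T^\alpha\le\mathrm{OPT}$.

Otherwise take $z$ as in Lemma 5. Since $z^2=2\log(\nu/(\sqrt{2\pi}\nu_0))$,
$$
1-\Phi(z)\le\frac{\varphi(z)}z\le C\rho(\nu).
$$
Set $u=\sqrt{2\log(nK)}$ and $\xi_t=\sum_{i,b}\big(|h_t(i,b)|-us_t(i,b)\big)_+$. A standard normal $Z$ satisfies $\mathbb E(|Z|-u)_+\le e^{-u^2/2}$. Hence, on $\mathcal E_t$,
$$
|h_t(\pi)|\le uS_t(\pi)+\xi_t\quad\text{for all }\pi,\qquad\mathbb E_t\xi_t\le\frac\nu{\sqrt\kappa\,T}.\tag{11}
$$

If $\Gamma_t\ge0$, the oracle attains at least $\Gamma_t$ on average. If $\Gamma_t<0$, then $\bar f_t(\pi_t)\ge0>\Gamma_t$. It follows that
$$
\mathbb E_t\big[\bar f_t(\pi_t)+|h_t(\pi_t)|\big]\ge\mathbb E_t\Gamma_t.
$$
Combine this with Lemma 5, (1), (10), and (11), and use $\min_\pi S_t(\pi)\le S_t(\pi_t)$. On $\mathcal E_t$, we obtain
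$$
\mathbb E_t[\alpha f_t^*-f_t(\pi_t)]\le C\rho(\nu)f_t^*+\Big(L+\frac{(u+1)\nu}{\sqrt\kappa}\Big)\mathbb E_tW_t(\pi_t)+\frac\nu{\sqrt\kappa\,T}.
$$
The events $\mathcal E_t^c$ contribute at most $\mathrm{OPT}/T=O(N)$ in total. Summing over $t$ and applying Lemma 2 completes the proof. ∎

## C Details of Section 4.3

### C.1 Oracle construction

We may assume that
$$
r(x)=\sum_{k=1}^P\omega_k\min\{x,\beta_k\},\qquad\omega_k\ge0,\quad P=O(NKT).
$$
Indeed, interpolate $r$ linearly on a grid of mesh $1/(KT)$ covering $[0,N\mu(2D+1)]$, and extend it by a constant. The interpolant has this form and is $L_r$-Lipschitz. Running the algorithm with it changes each $f_t$ by at most $L_r/T$, and hence changes the regret by $O(1)$.

Write $\bar\mu_{ib}=\mu(\phi_t(i,b)^\top\bar\theta_t)$. A fractional allocation is a matrix $x\ge0$ with $\sum_bx_{ib}=1$ for every user. Extend $h_t$ and $S_t$ linearly to fractional allocations, and define
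$$
\hat f_t(x)=\sum_{b,k}\omega_k\min\Big\{\beta_k,\ \sum_ix_{ib}\min\{\bar\mu_{ib},\beta_k\}\Big\}.
$$
This function agrees with $\bar f_t$ on integral allocations. The oracle has three steps.

1. Find a maximizer $\hat x_t$ of $\hat F_t=\frac34\hat f_t+h_t$ by linear programming.
2. For each arm $b$, sort users by decreasing $\bar\mu_{ib}$. In that order, pour their fractional assignments into consecutive slots of capacity one.
3. The result is a fractional matching between users and slots that covers every user. Decompose it into a convex combination of integral matchings, and sample one to obtain $\pi_t$.

Each step takes polynomial time, and user $i$ receives arm $b$ with probability $(\hat x_t)_{ib}$.

**Lemma 6.** Averaging over the rounding, $\mathbb EF_t(\pi_t)\ge\hat F_t(\hat x_t)$. In particular, this routine is a $(3/4,1)$-oracle.

*Proof.* The rounding preserves the mean of $h_t$. Fix an arm $b$ and a budget $\beta=\beta_k$, and let
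$$
X=\sum_{i\in\pi_t^{-1}(b)}\min\{\bar\mu_{ib},\beta\},\qquad y=\min\{\mathbb EX,\beta\}.
$$
It suffices to show that $\mathbb E\min\{X,\beta\}\ge3y/4$.

Every full slot receives exactly one user, and the last slot receives at most one. By the sorting, the largest possible contribution of a slot is at most the smallest possible contribution of the preceding slot. The ranges of these contributions therefore sum to at most $\beta$. Thus $X\in[l,l+\beta]$ for a deterministic $l\ge0$.

If $l\ge\beta$, the claim is immediate. Otherwise, bound $\min\{X,\beta\}$ below by its chord on this interval:
$$
\mathbb E\min\{X,\beta\}\ge l+\Big(1-\frac l\beta\Big)(y-l)=y-\frac{l(y-l)}\beta\ge y-\frac{y^2}{4\beta}\ge\frac34y.
$$
Finally, $\hat F_t(\hat x_t)\ge\max_\pi\{\frac34\bar f_t(\pi)+h_t(\pi)\}$, which is the required threshold. ∎

### C.2 Proof of Theorem 3

For part (i), observe that $\mathcal R_T^\alpha=\mathcal R_T^{3/4}-(3/4-\alpha)\mathrm{OPT}$. Apply Theorem 2 and Lemma 6 with a constant $\nu$ satisfying $C\rho(\nu)\le3/4-\alpha$.

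For part (ii), set $\nu=\nu_0\sqrt N$ and work on $\mathcal E_t$. Let $\pi_t^*$ maximize $f_t$. By independence across users and (10), the standard deviation of $h_t(\pi_t^*)$ is at least
$$
S_t(\pi_t^*)/\sqrt N\ge LW_t(\pi_t^*).
$$
Consequently, $\hat F_t(\hat x_t)\ge\frac34f_t^*$ with conditional probability at least $\Phi(-1)>1/7$.

With $u$ and $\xi_t$ as in (11), define
$$
J_t=\max_x\big\{\tfrac34\hat f_t(x)-uS_t(x)\big\},\qquad Y_t=2uS_t(\hat x_t)+\xi_t\ge0.
$$
The quantity $J_t$ is determined by the history. Inequality (11) extends to fractional allocations, so
$$
J_t-\xi_t\le\hat F_t(\hat x_t)\le J_t+Y_t.
$$
The right inequality shows that $Y_t\ge\frac34f_t^*-J_t$ with conditional probability at least $1/7$. Hence $\frac34f_t^*-J_t\le7\,\mathbb E_tY_t$. The left inequality and Lemma 6 then give
$$
\mathbb E_tF_t(\pi_t)\ge\tfrac34f_t^*-8\,\mathbb E_tY_t.
$$

The rounding preserves marginals, so $\mathbb E_tS_t(\hat x_t)=\mathbb E_tS_t(\pi_t)$. By (1), (10), and (11),
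$$
\mathbb E_t\big[\tfrac34f_t^*-f_t(\pi_t)\big]\le\Big(L+\frac{17u\nu}{\sqrt\kappa}\Big)\mathbb E_tW_t(\pi_t)+\frac{9\nu}{\sqrt\kappa\,T}.
$$
The events $\mathcal E_t^c$ again contribute $O(N)$. Lemma 2 with $\lambda_0=\lambda_*=\tilde O(d)$ now gives
$$
\mathbb E[\mathcal R_T^{3/4}]\le\tilde O(dN\sqrt T+dN^{3/2}).
$$
This completes the proof. ∎
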